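\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Minimal time control of spatially inhomogeneous landfills}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal time control of a landfill by leachate re-circulation, when the waste and an immobile biomass are unevenly distributed and the solubilized substrate moves by a linear conservative transport, independent of the control. For a linear growth rate, maximal re-circulation followed by a rest is optimal. For any other positive $C^2$ growth rate, with first-order solubilization and diffusion in a fixed smooth domain of dimension at least two, every bang-bang control with finitely many switchings that ends with a rest is the unique optimal control for some initial condition and thresholds.

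Our main result is that one explicit feedback nevertheless performs uniformly well on all landfills with concave non-decreasing growth rates (such as Monod's), first-order solubilization and no solubilized substrate initially. If the target can be reached in time $T$, the feedback reaches it in time $(1+4/\eps)T$, once the threshold on the solubilized substrate is raised by a fraction $\eps$ of the initial load. It uses no information on the geometry, the transport, the biomass or the growth rate. The order $1/\eps$ is the best possible for a control common to all these landfills.
\end{abstract}

\section{Introduction}

In a landfill, the organic part of the waste is first dissolved in the leachate and then converted by anaerobic bacteria. Pumping the leachate back into the waste speeds up the first step, and the pumping rate is one of the few decisions left to the operator after closure.

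Rapaport, Bayen, Sebbah, Donoso-Bravo and Torrico \cite{RBSDT} asked how to choose this rate so as to bring both the unsolubilized and the solubilized substrate below given thresholds in minimal time. They treated a perfectly mixed model. For an increasing growth rate, one should re-circulate at the maximal flow and then stop. With inhibition, singular arcs appear and the optimal controls that they describe have at most three switchings. The saturation of such arcs is studied further in \cite{BC}, and a two-step model with re-circulation in \cite{LERH}. The effect of spatial inhomogeneity on the optimal strategy is left open in the conclusion of \cite{RBSDT}.

This question matters because a landfill is not mixed and its interior is largely unknown. Distributed models have been developed mainly for simulation \cite{Dolle,Vavilin}, and convex relaxations are available for certain known networks of reactors \cite{TRD}. In the related problem of treating a lake with a side bioreactor, optimal feedbacks are known for two zones, and the feedback of the mixed case remains optimal in the presence of a dead zone (see \cite{GHRR,RRR} and the references in the latter). One could hope for the same robustness here. To our knowledge, neither the optimal controls nor a guarantee valid for an arbitrary spatial structure have been obtained for the landfill problem.

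In this work we keep the reactions of \cite{RBSDT}, let all the concentrations depend on the position, and transport the solubilized substrate by a linear mechanism that conserves mass and does not depend on the control. The thresholds bear on the total masses. We show that the one-switch strategy is optimal in every such landfill if the growth rate is linear. For any other positive $C^2$ growth rate, plain diffusion in dimension at least two makes it possible to prescribe the optimal control: it can be any finite sequence of pulses followed by a rest. For bounded growth rates, controls with a bounded number of pulses can moreover be slower than a constant flow by any factor.

No synthesis with a bounded number of arcs can therefore exist for Monod kinetics. Our main result provides a substitute, for concave non-decreasing growth rates and first-order solubilization. The strategy is to dissolve the waste at a constant rate, as far as the pump allows, and to stop at the threshold. It matches what any control achieves in time $T$ within time $(1+4/\eps)T$, up to a fraction $\eps$ of the initial load plus the mass already dissolved at the start. The constant does not depend on the landfill. The difficulty is that the system is neither convex nor order preserving: bacteria that grow early at one place starve those downstream.

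Several tools are borrowed. Integrating the substrate in time is classical for the Kermack--McKendrick epidemic model (see e.g.\ \cite{Diekmann}), and we use an integrated form of Kato's inequality \cite{Kato}. Comparing a blind strategy with an informed one that has fewer resources is the idea of resource augmentation in scheduling \cite{KP}. Sussmann \cite{Sussmann} observed that any measurable control is time optimal for a smooth system designed for that purpose. For the linear heat equation, Tr\"oltzsch \cite{Tro} prescribed finitely many switching times by choosing a target profile and using sums of exponentials, as we also do, and Christof \cite{Christof} obtained infinitely many switchings. In our case the nonlinear system is fixed and the target consists of two numbers.

The paper is organized as follows. Section \ref{sec-model} presents the model and Section \ref{sec-linear} treats linear growth rates (Proposition \ref{prop-linear}). In Section \ref{sec-nonlinear} we prescribe the optimal control (Theorem \ref{thm-any}) and estimate the loss caused by pulses (Proposition \ref{prop-pulses}). Section \ref{sec-feedback}, which relies only on Section \ref{sec-model}, gives the feedback (Theorem \ref{thm-main}) and the optimality of the order $1/\eps$ (Theorem \ref{thm-sharp}). We conclude with practical consequences and the limits of the results.

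\section{Model and preliminaries}\label{sec-model}

The landfill is a set $\Omega$ with a finite measure $dx$, and we write $\tot{w}=\int_\Omega w\,dx$. The unsolubilized substrate $S_1$, the solubilized substrate $S_2$ and the biomass $X$ are functions of $(t,x)$ that satisfy
\begin{equation}\label{model}
\left\{\begin{aligned}
\partial_t S_1&=-u(t)f(x,S_1),\\
\partial_t S_2&=LS_2+u(t)f(x,S_1)-\mu(x,S_2)X,\\
\partial_t X&=\mu(x,S_2)X.
\end{aligned}\right.
\end{equation}
The initial data $S_1^0,S_2^0,X^0$ are bounded and non-negative. A control is a measurable function $u:\R_+\to[0,1]$. We often omit $x$ in $f$ and $\mu$. The following hypotheses hold throughout.

\medskip\noindent{\bf H0.} The functions $f$ and $\mu$ are non-negative, measurable in $x$, and vanish when their second argument is zero. They are Lipschitz in this argument on bounded sets, uniformly in $x$, and $f(x,\cdot)$ is non-decreasing.

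\medskip\noindent{\bf H1.} The operator $L$ generates a strongly continuous positive semigroup on $L^1(\Omega)$ such that $\tot{e^{tL}w}=\tot{w}$. The function $e^{tL}1$ is bounded, locally uniformly in $t$.

\medskip
Hypothesis H1 covers diffusion and advection-diffusion with smooth coefficients and no flux at the boundary, as well as any closed finite network of compartments. When $\Omega$ is a single point, \eqref{model} is the model of \cite{RBSDT}. Given positive thresholds, the problem is to reach in minimal time the target
\[
\mathcal T:=\{\tot{S_1}\le \ul S_1,\ \tot{S_2}\le \ul S_2\}.
\]
Solutions are understood in the mild sense, that is, through the variation of constants formula.

\begin{lemma}\label{lem-basic}
Let $w$ solve $\partial_tw=Lw+g$ on $[0,T]$, with $g\in L^1((0,T)\times\Omega)$.
\begin{enumerate}[label=\roman*.]
\item If $w(0)\le0$ and $g\le C|w|$ for a constant $C\ge0$, then $w\le 0$.
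\item The function $W(t)=\int_0^tw$ is in the domain of $L$, and $w(t)=w(0)+LW(t)+\int_0^tg$.
\item For any $V$ in the domain of $L$, one has $\int_{\{V>0\}}LV\,dx\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\partial_tw=(L-C)w+(g+Cw)$. Since $g+Cw\le2Cw_+$, Hypothesis H1 gives $\tot{w_+(t)}\le 2C\int_0^t\tot{w_+}$, and i follows from Gronwall's lemma. Point ii is a standard property of mild solutions \cite[Section 3.1]{ABHN}. For iii, note that
\[
\int_{\{V>0\}}(e^{tL}V-V)\,dx\le\tot{e^{tL}V_+}-\tot{V_+}=0,
\]
then divide by $t$ and let $t\to0$.
\end{proof}

We refer to point i as \emph{comparison}. The first equation of \eqref{model} is solved for each $x$, and the third gives
\begin{equation}\label{growth}
X(t)=X^0\exp\int_0^t\mu(S_2(s))\,ds .
\end{equation}
After truncating $\mu$, the equation for $S_2$ has a unique solution in $C([0,T];L^1(\Omega))$ by the contraction principle. By comparison it lies between $0$ and the solution without consumption, which is bounded, so the truncation can be removed. The solution is thus global, and it depends continuously on $u\in L^1(0,T)$ by Gronwall's lemma.

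We use the notation
\[
\tau(t)=\int_0^tu,\qquad v=uf(S_1),\qquad I(t)=\int_0^tv=S_1^0-S_1(t),\qquad R(t)=\tot{S_2(t)},\qquad m=\tot{S_1^0+S_2^0},
\]
and call $v$ the \emph{release} and $m$ the \emph{initial load}. A star marks the quantities associated with a control $u^\star$. The following facts are immediate.
\begin{itemize}
\item[-] $I(t,x)$ depends on the control only through $\tau(t)$, and is a non-decreasing function of it.
\item[-] $\tot{S_1+S_2+X}$ is constant and $X$ is non-decreasing in time. In particular $R\le m$.
\item[-] When $u=0$, $R$ is non-increasing, so that a state in $\mathcal T$ stays in $\mathcal T$.
\end{itemize}

\section{Optimal synthesis in the linear case}\label{sec-linear}

\begin{proposition}\label{prop-linear}
Assume that $\mu(x,s)=k(x)s$. If the target is reachable, then a control of the form $\one_{[0,\theta]}$ is optimal.
\end{proposition}

\begin{proof}
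Let $u$ reach the target at time $T$, and set $W=\int_0^tS_2$. By \eqref{growth} one has $X=X^0e^{kW}$, and Lemma \ref{lem-basic}.ii gives the closed equation
\[
\partial_tW=LW+S_2^0+I(t)-X^0(e^{kW}-1),\qquad W(0)=0.
\]
The control $\hat u=\one_{[0,\tau(T)]}$ satisfies $\hat\tau\ge\tau$ on $[0,T]$, with equality at $T$. Hence $\hat I\ge I$, and $\hat W\ge W$ by comparison. Thus $\hat X(T)\ge X(T)$ and $\hat S_1(T)=S_1(T)$. Conservation of mass gives $\hat R(T)\le R(T)$, so $\hat u$ also reaches the target by time $T$.

Finally, the pairs $(\theta,T)$ with $0\le\theta\le T$ for which $\one_{[0,\theta]}$ puts the state in $\mathcal T$ at time $T$ form a non-empty closed set. On this set $T$ attains its minimum.
\end{proof}

\section{Optimal controls in the nonlinear case}\label{sec-nonlinear}

In this section all the coefficients are constant, and only the initial condition is inhomogeneous.

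\medskip\noindent{\bf H2.} $\Omega$ is a smooth bounded connected domain of $\R^N$ with $N\ge2$, and $L=D\Delta$ with $D>0$ and Neumann conditions. Moreover $f(S_1)=S_1$, and $\mu$ is independent of $x$ and positive on $(0,\infty)$.

\medskip
Fix $x_0\in\Omega$, and let $B_\rho$ be the closed ball with center $x_0$ and small radius $\rho$. We recall the following properties of the kernel $G_s(x,y)$ of $e^{sL}$ (see \cite{Davies}). It is non-negative, symmetric and continuous for $s>0$. The number $\bar G(r):=\sup_{s\ge r}\max G_s$ is finite for every $r>0$. For small $s$, $G_s(x_0,x_0)$ is bounded below by a positive multiple of $s^{-N/2}$. Since $N\ge2$, monotone convergence gives
\begin{equation}\label{polar}
\lim_{\rho\to0}\int_0^{r}\min_{B_\rho\times B_\rho}G_s\,ds=+\infty\qquad\mbox{for every } r>0.
\end{equation}

\subsection{Prescribing the optimal control}

Let $u^\star:[0,T]\to\{0,1\}$ be piecewise constant, with switching times $0<t_1<\dots<t_n<T$ ($n\geq1$), and equal to $0$ on $(t_n,T]$. We set $y^\star=e^{-\tau^\star}$ and $d(t)=\min_i|t-t_i|$.

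\begin{theo}\label{thm-any}
Assume that Hypothesis H2 is fulfilled, and that $\mu$ is of class $C^2$ and not linear. For any such $u^\star$, there exist smooth initial data and positive thresholds for which the minimal time is $T$ and $u^\star$ is the unique optimal control (up to a null set).
\end{theo}

We shall put a little waste and a little biomass near $x_0$. Substrate released at time $t$ is then consumed in proportion to $\mu'(S_2(t,x_0))$ before it diffuses away, and this quantity can be made to oscillate through $S_2^0$. The data have the form
\begin{equation}\label{data}
S_1^0=\xi a,\qquad S_2^0=Z^0,\qquad X^0=\eta a,
\end{equation}
where $a\in C_c^\infty(\Omega)$ is a probability density, $Z^0$ is smooth and positive on $\bar\Omega$, and $\xi,\eta\in(0,1]$. The solutions are then continuous on $[0,T]\times\bar\Omega$. Along the trajectory of $u^\star$, consider the adjoint system
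\begin{equation}\label{adjoint}
\left\{\begin{aligned}
-\partial_tp&=Lp+(q-p)\mu'(S_2^\star)X^\star, & p(T)&=0,\\
-\partial_tq&=(q-p)\mu(S_2^\star), & q(T)&=1.
\end{aligned}\right.
\end{equation}
With $A:=(q-p)\mu'(S_2^\star)X^\star$, we define
\begin{equation}\label{Pi}
\Pi(t):=\tot{a\,p(t)}=\int_t^T\tot{A(s)\,e^{(s-t)L}a}\,ds,\qquad \psi(t):=\int_{t_1}^ty^\star\dot\Pi\,ds .
\end{equation}
Since $a\in C_c^\infty(\Omega)$, the linear map $A\mapsto\Pi$ is bounded from $C([0,T]\times\bar\Omega)$ to $C^1([0,T])$. The function $\psi$ plays the role of a switching function.

\begin{lemma}\label{lem-cost}
For any control $u$, with $z=e^{\tau^\star-\tau}$, one has
\[
R(T)-R^\star(T)\ge\xi\,\big(y^\star(T)+\psi(T)\big)\big(1-z(T)\big)+\xi\int_0^T\psi\,z\,(u^\star-u)\,dt-C\xi^2\|u-u^\star\|_{L^1(0,T)}^2 ,
\]
where $C$ depends only on $T$, $\mu$, $a$ and an upper bound for $Z^0$.
\end{lemma}

\begin{proof}
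One has $0\le S_2\le\max Z^0+\max a$ for every control, so $X$, $p$ and $q$ are uniformly bounded. With $y=e^{-\tau}$, the release is $v=\xi auy=-\xi a\dot y$. By Gronwall's lemma, the differences $\tilde S=S_2-S_2^\star$ and $\tilde X=X-X^\star$ are uniformly $O(\xi\|u-u^\star\|_{L^1})$. Hence
\[
\varrho:=\mu(S_2)X-\mu(S_2^\star)X^\star-\mu'(S_2^\star)X^\star\tilde S-\mu(S_2^\star)\tilde X=O(\xi^2\|u-u^\star\|_{L^1}^2).
\]
From \eqref{adjoint} we get $\frac{d}{dt}\tot{p\tilde S+q\tilde X}=-\xi\,\Pi\,(\dot y-\dot y^\star)+\tot{(q-p)\varrho}$. We integrate by parts twice, using $\Pi(T)=0$, $y=y^\star z$, $z(0)=1$ and $\dot z=(u^\star-u)z$:
\[
-\int_0^T\Pi\,(\dot y-\dot y^\star)\,dt=\int_0^T\dot\psi\,(z-1)\,dt=\psi(T)(z(T)-1)+\int_0^T\psi z(u-u^\star)\,dt .
\]
Thus $\tot{\tilde X(T)}$ is $\xi$ times this expression, up to $O(\xi^2\|u-u^\star\|_{L^1}^2)$. Conservation of mass gives $R(T)-R^\star(T)=\xi y^\star(T)(1-z(T))-\tot{\tilde X(T)}$, and the result follows.
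\end{proof}

We now construct a model for $\psi$. Since $G_s(x_0,x_0)$ is unbounded as $s\to0$, its eigenfunction expansion has infinitely many non-zero terms. The eigenspaces being finite dimensional, there exist distinct positive eigenvalues $\lambda_1,\dots,\lambda_n$ of $-L$ with eigenfunctions $h_j$ such that $h_j(x_0)=1$.

\begin{lemma}\label{lem-cheb}
For each $\beta=(\beta_2,\dots,\beta_n)\in\R^{n-1}$, there is a unique function $e_\beta(t)=\sum_{j=1}^n\alpha_j(\beta)e^{-\lambda_jt}$ such that $\chi_\beta(t):=\int_{t_1}^ty^\star e_\beta\,ds$ satisfies
\[
\chi_\beta(t_i)=\beta_i\quad(2\le i\le n),\qquad \chi_\beta(T)=-1 .
\]
The coefficients $\alpha_j$ are affine in $\beta$. Moreover $e_0<0$ on $[t_n,T]$, and there exists $b>0$ such that $(2u^\star-1)\chi_0\ge2b\,d$ on $[0,T]$.
\end{lemma}

\begin{proof}
A non-trivial combination $e$ of $n$ distinct real exponentials has at most $n-1$ real zeros. By Rolle's theorem, $\int_{t_1}^ty^\star e$ has at most $n$ zeros in $[0,T]$. It cannot vanish at all of $t_1,\dots,t_n,T$, so the linear system for the $\alpha_j$ is invertible.

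For $\beta=0$, the zeros of $\chi_0$ are exactly $t_1,\dots,t_n$. The function $e_0$ vanishes once in each interval $(t_i,t_{i+1})$ and nowhere else, so these zeros are simple. Since $\chi_0(T)<0$, we obtain $e_0<0$ on $[t_n,T]$, and $\chi_0$ has the sign of $2u^\star-1$ between the switching times. The existence of $b$ follows by compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-any}]
There exists $\bar s>0$ with $\mu'(\bar s)>0$ and $\mu''(\bar s)\ne0$. Otherwise $\mu'$ would be a positive constant on a component of the non-empty open set $\{s>0:\mu'(s)>0\}$. That component would be closed in $(0,\infty)$, and $\mu$ would be linear.

Choose $r>0$ such that, for $\beta$ in the cube $\mathcal B=[-r,r]^{n-1}$, one has $|e_\beta-e_0|\le b/2$ on $[0,T]$ and $e_\beta<0$ on $[t_n,T]$. (If $n=1$, the cube is a point.) Set $\nu=\min(b/2,r/T)$ and $T'=(t_n+T)/2$. All the estimates below are uniform in $\beta\in\mathcal B$.

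\smallskip\noindent\emph{Step 1: choice of $Z^0$.} For $\delta>0$, define
\[
Z(t,x)=\bar s-\frac{\delta}{\mu''(\bar s)}\sum_{j=1}^n\frac{\alpha_j(\beta)}{\lambda_j}e^{-\lambda_jt}h_j(x),\qquad F(t,x)=\mu'(Z(t,x))\exp\int_0^T\mu(Z(s,x))\,ds,
\]
and $Z^0=Z(0)$, so that $Z(t)=e^{tL}Z^0$. Let $\Gamma_0=\delta e^{T\mu(\bar s)}$. As $\delta\to0$, $\partial_tF(t,x_0)/\Gamma_0$ converges uniformly to $e_\beta(t)$. We fix $\delta$ so small that $Z>0$, $F>0$, and
\[
|\partial_tF(t,x_0)/\Gamma_0-e_\beta(t)|\le\nu/3\ \mbox{ on }[0,T],\qquad \partial_tF(t,x_0)<0\ \mbox{ on }[t_n,T].
\]

\smallskip\noindent\emph{Step 2: choice of $a$.} Let $a$ be supported in $B_\rho$, and put $\omega_s=a\,e^{sL}a\ge0$ and $\mathcal N=\int_0^T\tot{\omega_s}ds$. Let $\Pi_0$ be given by \eqref{Pi} with $aF$ in place of $A$. Then $\Pi_0(t)=\int_0^{T-t}\tot{\omega_sF(t+s)}ds$, and
\begin{equation}\label{Pi0}
\dot\Pi_0(t)=-\tot{\omega_{T-t}F(T)}+\int_0^{T-t}\tot{\omega_s\,\partial_tF(t+s)}\,ds .
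\end{equation}
By \eqref{polar}, $\mathcal N\to\infty$ as $\rho\to0$, whereas $0<\tot{\omega_s}\le\bar G(s)$. The probability measures $\omega_s(x)\,ds\,dx/\mathcal N$ therefore concentrate at $(0,x_0)$, and $\dot\Pi_0(t)/\mathcal N\to\partial_tF(t,x_0)$ uniformly on $[0,T']$. For small $\rho$ we also have $\partial_tF<0$ on $[t_n,T]\times B_\rho$. For $t\geq t_n$, the first term of \eqref{Pi0} is then negative and the second is non-positive. We can thus fix $a$ such that
\[
|\dot\Pi_0/(\mathcal N\Gamma_0)-e_\beta|\le2\nu/3\ \mbox{ on }[0,T'],\qquad\dot\Pi_0<0\ \mbox{ on }[T',T].
\]

\smallskip\noindent\emph{Step 3: choice of $\eta$ and $\xi$.} As $(\xi,\eta)\to0$, equations \eqref{model} and \eqref{adjoint} give the uniform limits
\[
S_2^\star\to Z,\qquad X^\star/\eta\to a\exp\int_0^t\mu(Z),\qquad p\to0,\qquad q\to\exp\int_t^T\mu(Z).
\]
Hence $A/\eta\to aF$ uniformly, and $\Pi/\eta\to\Pi_0$ in $C^1([0,T])$. We fix $\eta$ and $\xi_0$ such that, with $\Gamma=\eta\mathcal N\Gamma_0$, for all $\xi\le\xi_0$,
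\begin{equation}\label{approx}
|\dot\Pi/\Gamma-e_\beta|\le\nu\ \mbox{ on }[0,T'],\qquad\dot\Pi<0\ \mbox{ on }[T',T],\qquad|\psi(T)|\le y^\star(T).
\end{equation}
We then fix $\xi\le\xi_0$ such that $C\xi<c_0:=\Gamma be^{-T}/(16n)$, where $C$ is the constant of Lemma \ref{lem-cost}.

\smallskip\noindent\emph{Step 4: choice of $\beta$.} By \eqref{approx}, $|\psi(t_i)/\Gamma-\beta_i|\le\nu T\le r$ for $2\le i\le n$. The continuous map $\beta\mapsto(\beta_i-\psi(t_i)/\Gamma)_{i}$ sends $\mathcal B$ into itself, and has a fixed point by Brouwer's theorem. For this $\beta$, the function $\psi$ vanishes at $t_1,\dots,t_n$.

On $[0,T']$ one has $|\dot\psi/\Gamma-\dot\chi_0|\le b$, hence $|\psi/\Gamma-\chi_0|\le b\,d$, and Lemma \ref{lem-cheb} gives $(2u^\star-1)\psi\ge\Gamma b\,d$. On $[T',T]$, $\psi$ is decreasing and $d\le2d(T')$. Therefore
\begin{equation}\label{sign}
(2u^\star-1)\psi\ge\tfrac12\Gamma b\,d\qquad\mbox{on }[0,T].
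\end{equation}

\smallskip\noindent\emph{Step 5: optimality.} Take the data \eqref{data} and the thresholds $\ul S_1=\xi y^\star(T)$ and $\ul S_2=R^\star(T)$. Let $u$ reach the target at a time $T_u\le T$, and set $u=0$ afterwards. Then $z(T)\le1$ and $R(T)\le R^\star(T)$.

Let $\ell=\|u-u^\star\|_{L^1(0,T)}$. The set $\{d<\ell/(4n)\}$ has measure at most $\ell/2$, so $\int_0^Td\,|u-u^\star|\,dt\ge\ell^2/(8n)$. One has $z\ge e^{-T}$ and $u^\star-u=(2u^\star-1)|u-u^\star|$. Lemma \ref{lem-cost}, \eqref{approx} and \eqref{sign} then give
\[
0\ge R(T)-R^\star(T)\ge\xi(c_0-C\xi)\,\ell^2 .
\]
Hence $u=u^\star$ almost everywhere. Finally $S_2>0$ by comparison with a decaying exponential, and $X\not\equiv0$. So $\ul S_2>0$, and $R$ is strictly decreasing when $u=0$. If $T_u<T$ we would get $R(T)<\ul S_2=R^\star(T)$, which is impossible.
\end{proof}

\subsection{The cost of on-off re-circulation}

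The previous construction is perturbative, and the time gained by the optimal control may be small. The next result shows that the strategy of the mixed model can also fail by a wide margin.

\begin{proposition}\label{prop-pulses}
Assume that Hypothesis H2 is fulfilled and that $\mu$ is bounded. Let $\theta\in(0,1/4)$, $n\ge1$ and $K\ge1$. There exist $T>0$ and initial data with $S_2^0=0$ and $m>0$ such that:
\begin{enumerate}[label=\roman*.]
\item a constant control reaches the target with $\ul S_1=\ul S_2=\theta m$ at time $T$;
\item if $u$ is the indicator function of a union of at most $n$ intervals, then $\tot{S_1+S_2}\ge(1-2\theta)m$ on $[0,KT]$. In particular $u$ does not reach this target by time $KT$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are constants $\bar\mu,\ell$ such that $\mu(s)\le\min(\bar\mu,\ell s)$. Set
\[
\ul\tau=\ln(1/\theta),\qquad\gamma=\tfrac\theta2e^{-\bar\mu\ul\tau-1},\qquad c=\min(1,\gamma\mu(1)),\qquad T=\ul\tau/c .
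\]
Choose $r>0$ and then $m>0$ such that $\bar\mu nr+\ell KTm\bar G(r)\le\theta/4$. With $a=\one_{B_\rho}/|B_\rho|$, take $S_1^0=ma$ and $X^0=\gamma ma$.

Let us prove ii, for any $\rho$. Let $t'$ be the first time at which $\tau=\ul\tau$, or $KT$ if there is no such time in $[0,KT]$, and let $U=\{t\le t':u(t)=1\}$. With $X$ the biomass of the trajectory of $u$, let $\sigma$ solve
\[
\partial_t\sigma=L\sigma+v\one_{t\le t'}-\mu(\sigma)X,\qquad\sigma(0)=0.
\]
Then $\sigma=S_2$ up to $t'$, and $0\le\sigma\le S_2$ afterwards. If $t\notin U+[0,r]$, the source vanishes on $[t-r,t]$, so $\sigma(t)\le m\bar G(r)$. The set $(U+[0,r])\setminus U$ has measure at most $nr$. On $[0,KT]\setminus U$, the function $\mu(\sigma)$ is therefore bounded by a function of $t$ alone whose integral is at most $\theta/4$.

Since $|U|\le\ul\tau$, \eqref{growth} gives $\tot{X(t')}\le\gamma me^{\bar\mu\ul\tau+1}=\theta m/2$. This proves ii on $[0,t']$. For $t\in(t',KT]$, we use $\tot{X}\le2m$ and obtain
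\[
R(t)\ge\tot{\sigma(t)}\ge(1-\theta)m-\theta m/2-2m\cdot\theta/4=(1-2\theta)m .
\]

For i, take $u=c$. Then $\tot{S_1(T)}=\theta m$. One has $v\le\mu(1)X$, so that $v-\mu(S_2)X\le C|S_2-1|$, and $S_2\le1$ by comparison. Let $\varphi=\int_0^\infty e^{-s}e^{sL}a\,ds$. It satisfies $\varphi-L\varphi=a$ and $\tot\varphi=1$, and $\varphi_\rho:=\inf_{B_\rho}\varphi$ tends to $+\infty$ as $\rho\to0$ by \eqref{polar}.

The function $\Phi=e^t\varphi/\varphi_\rho$ satisfies $\partial_t\Phi\ge L\Phi$, and $\Phi\ge1$ on $B_\rho$. The term $v-\mu(S_2)X$ is non-positive outside $B_\rho$, and is at most $C(1-S_2)\le C|S_2-\Phi|$ inside. Hence $S_2\le\Phi$ by comparison, and $R(T)\le e^T/\varphi_\rho\le\theta m$ for $\rho$ small enough.
\end{proof}

\section{A feedback for all landfills with concave growth rates}\label{sec-feedback}

We come back to an arbitrary transport, and replace H2 by the following hypothesis. It holds for Monod functions, with parameters that may depend on $x$.

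\medskip\noindent{\bf H3.} For every $x$, the function $\mu(x,\cdot)$ is concave and non-decreasing.

\subsection{Comparison with an arbitrary control}

Fix $T>0$, an arbitrary control $u^\star$, and a control $u$ such that
\begin{equation}\label{steady}
t\mapsto v(t,x)\mbox{ is non-increasing for a.e. }x,\qquad\mbox{and}\qquad\int_0^\infty u\,dt\le\tau^\star(T).
\end{equation}
We call $W^\star=\int_0^TS_2^\star\,dt$ the \emph{exposure} under $u^\star$. For a linear growth rate, the exposure determines the biomass. For a concave one, exposure received during a short peak produces little growth, so we need to rule out such peaks. To this end we discard the substrate supplied before time $T$. With $X$ the biomass of the trajectory of $u$, let $\sigma\geq 0$ solve
\begin{equation}\label{sigma}
\partial_t\sigma=L\sigma+v\one_{t\ge T}-\mu(\sigma)X,\qquad\sigma(0)=0,
\end{equation}
and set $\Sigma(t)=\int_0^t\sigma$. Notice that $\sigma=0$ on $[0,T]$.

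\begin{lemma}\label{lem-shift}
For any $t\ge T$ and $h\in[0,T]$, one has $\sigma(t)\le S_2(t-h)$.
\end{lemma}

\begin{proof}
The function $w(t)=\sigma(t)-S_2(t-h)$ satisfies $w(T)\le0$. For $t\ge T$, one has $v(t)\le v(t-h)$ and $X(t)\ge X(t-h)$. On any bounded time interval we get
\[
\partial_tw-Lw\le\big(\mu(S_2(t-h))-\mu(\sigma(t))\big)X(t-h)\le C|w|,
\]
and we conclude by comparison.
\end{proof}

Thus any value taken by $\sigma$ has been sustained by $S_2$, at the same place, during a whole period $T$.

\begin{lemma}\label{lem-exposure}
Assume Hypothesis H3. For any $t\geq0$, one has $X(t)\ge X^\star(T)$ almost everywhere on the set $E(t):=\{x:\Sigma(t,x)>W^\star(x)\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-shift} and Fubini's theorem, almost every $x$ has the following two properties: $\sigma(s,x)\le S_2(s,x)$ for a.e.\ $s$, and for a.e.\ $t'\ge T$ one has $\sigma(t',x)\le S_2(s,x)$ for a.e.\ $s\in[t'-T,t']$. Fix such a point in $E(t)$ and put $\bar w=W^\star(x)/T$. Jensen's inequality gives $\int_0^T\mu(S_2^\star)\,ds\le T\mu(\bar w)$. By \eqref{growth}, it is enough to prove that
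\[
\int_0^t\mu(S_2)\,ds\ge T\mu(\bar w).
\]

Suppose first that $\sigma>\bar w$ on a subset of $[0,t]$ of positive measure. Then there exists $t'\in[T,t]$ such that $S_2\ge\bar w$ a.e.\ on $[t'-T,t']$. The inequality follows since $\mu$ is non-decreasing.

Otherwise $\sigma\le\bar w$ a.e.\ on $[0,t]$, and $\bar w>0$ because $\Sigma(t,x)>0$. Concavity and $\mu(0)=0$ give $\mu(\sigma)\ge\sigma\mu(\bar w)/\bar w$. Therefore
\[
\int_0^t\mu(S_2)\,ds\ge\int_0^t\mu(\sigma)\,ds\ge\frac{\mu(\bar w)}{\bar w}\,\Sigma(t,x)\ge T\mu(\bar w).\qedhere
\]
\end{proof}

We can now state the key estimate. No constant related to the landfill appears in it.

\begin{proposition}\label{prop-key}
Assume Hypothesis H3 and condition \eqref{steady}. With $\delta_T:=\tot{S_2^0}+\tot{I(T)}$, one has
\begin{equation}\label{key}
\int_0^\infty\big(R(t)-R^\star(T)-\delta_T\big)_+\,dt\le\int_0^TR^\star(t)\,dt\le mT .
\end{equation}
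\end{proposition}

\begin{proof}
Introduce the consumed amounts
\[
Y(t)=X(t)-X^0,\qquad Y^\star=X^\star(T)-X^0,\qquad Y_\sigma(t)=\int_0^t\mu(\sigma)X\,ds .
\]
Since $\sigma\le S_2$, one has $Y_\sigma\le Y$. Subtracting the mass balances of $S_2$ and $\sigma$ gives
\begin{equation}\label{balance}
R(t)-\tot{\sigma(t)}+\tot{Y(t)-Y_\sigma(t)}=\tot{S_2^0}+\tot{I(\min(t,T))}\le\delta_T .
\end{equation}
By \eqref{steady}, $I(t)\le I^\star(T)$. Lemma \ref{lem-basic}.ii then gives
\[
\sigma(t)\le L\Sigma(t)+I^\star(T)-Y_\sigma(t),\qquad S_2^\star(T)\ge LW^\star+I^\star(T)-Y^\star .
\]
We subtract these inequalities and integrate over $E(t)$. The integral of $L(\Sigma(t)-W^\star)$ is non-positive by Lemma \ref{lem-basic}.iii, and $Y^\star\le Y(t)$ on $E(t)$ by Lemma \ref{lem-exposure}. Hence
\begin{equation}\label{onE}
\int_{E(t)}\sigma(t)\,dx\le R^\star(T)+\tot{Y(t)-Y_\sigma(t)} .
\end{equation}
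Adding \eqref{balance} and \eqref{onE}, we obtain
\[
R(t)-R^\star(T)-\delta_T\le\int_{\Omega\setminus E(t)}\sigma(t)\,dx .
\]
For a fixed $x$, the times at which $\Sigma(t,x)\le W^\star(x)$ form an interval starting at $0$. The integral of $\sigma(\cdot,x)$ over this interval is at most $W^\star(x)$. The right-hand side above is therefore non-negative, and its integral over $t\geq 0$ is at most $\tot{W^\star}=\int_0^TR^\star\,dt$.
\end{proof}

\begin{theo}\label{thm-main}
Assume that Hypotheses H0, H1 and H3 are fulfilled, and that some control reaches the target $\mathcal T$ in time at most $T$.
\begin{enumerate}[label=\roman*.]
\item Suppose that $f(x,S_1)=kS_1$ for a constant $k>0$, and let $\eps>0$. Under the feedback
\begin{equation}\label{feedback}
u[S_1]:=\left|\begin{array}{ll}
\displaystyle\min\left(1,\frac{\eps m}{2Tk\tot{S_1}}\right)&\mbox{if }\tot{S_1}>\ul S_1,\\[3mm]
0&\mbox{otherwise,}
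\end{array}\right.
\end{equation}
one has
\[
\tot{S_1(t)}\le\ul S_1\quad\mbox{and}\quad\tot{S_2(t)}\le\ul S_2+\tot{S_2^0}+\eps m\qquad\mbox{for all }t\ge\Big(1+\frac4\eps\Big)T .
\]
\item For a general $f$, let $\ul\tau$ be the least value of $\tau$ for which $\tot{S_1}\le\ul S_1$, and let $c\in(0,1]$. Under the control $c\one_{[0,\ul\tau/c]}$, one has for all $t>\ul\tau/c$
\[
\tot{S_1(t)}\le\ul S_1\quad\mbox{and}\quad\tot{S_2(t)}\le\ul S_2+\tot{S_2^0}+cT\tot{f(S_1^0)}+\frac{mT}{t-\ul\tau/c}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
Let $u^\star$ reach the target by time $T$ and vanish afterwards. Then $R^\star(T)\le\ul S_2$ and $\ul\tau\le\tau^\star(T)\le T$. Both controls of the statement stop at the time $t'$ at which $\tau=\ul\tau$, so the second condition in \eqref{steady} holds.

Before $t'$, the release is
\[
v=\frac{S_1^0}{\tot{S_1^0}}\min\Big(k\tot{S_1},\frac{\eps m}{2T}\Big)\ \mbox{ in case i},\qquad v=cf(S_1)\ \mbox{ in case ii}.
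\]
It is non-increasing in time in both cases, and Proposition \ref{prop-key} applies. Since $R$ is non-increasing after $t'$, \eqref{key} gives
\begin{equation}\label{after}
R(t)\le\ul S_2+\tot{S_2^0}+\tot{I(T)}+\frac{mT}{t-t'}\qquad\mbox{for }t>t' .
\end{equation}
In case ii, $t'=\ul\tau/c$ and $\tot{I(T)}\le cT\tot{f(S_1^0)}$, which is the result.

In case i, $\tot{I(T)}\le\eps m/2$. While $0<u<1$, the waste is dissolved at the rate $\eps m/(2T)$, so this phase lasts at most $2T/\eps$. The phase with $u=1$ lasts at most $\ul\tau\le T$. Hence $t'\le(1+2/\eps)T$. For $t\ge(1+4/\eps)T$, the last term of \eqref{after} is at most $\eps m/2$.
\end{proof}

\begin{remark}
The feedback \eqref{feedback} also competes with an operator who chooses a separate flow $u^\star(t,x)\in[0,1]$ at each point. In that case one still has $\ul\tau\le T$, and the inequality $I(t)\le I^\star(T)$ is replaced by $I(t)\le I^\star(T)+S_1^\star(T)$. The proof is unchanged, except that $\ul S_1$ is added to the bound on $\tot{S_2}$.
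\end{remark}

\subsection{Discussion of the factor $1/\eps$}

Suppose that $S_2^0=0$ and that $k$, $m$, $\ul S_1$, $T$ and $\eps$ are given. The feedback \eqref{feedback} then generates the same function $u(t)$ in every landfill. We show that no control with this property does better, up to a constant factor.

\begin{theo}\label{thm-sharp}
Let $0<\eps\le1/30$, and take $f(S_1)=S_1$, $S_2^0=0$, $m=1$, $\ul S_1=1/2$, $\ul S_2=\eps/10$ and $T=100$. There exist two landfills with two compartments, satisfying H0, H1 and H3, such that:
\begin{enumerate}[label=\roman*.]
\item in each of them, the target can be reached in time $T$;
\item no control gives $\tot{S_1(H)}\le\ul S_1$ and $\tot{S_2(H)}\le\ul S_2+\eps m$ in both of them at a common time $H\le T/(15\eps)$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\Omega=\{A,B\}$ with the counting measure, and $L(w_A,w_B)=(-w_A,w_A)$. All the waste is in $A$, and $X^0_A=10$, so that $10\le X_A\le11$ at all times. Set $\kappa=1/200$ and $\lambda=1/(3\eps)\ge10$, and let $\beta$ be large, depending only on $\eps$. The two landfills are
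\[
\begin{array}{llll}
\mbox{I:}&\mu_A(s)=\min(\beta s,\kappa)/10,&\mu_B(s)=\beta s,&X_B^0=0,\\[1mm]
\mbox{II:}&\mu_A(s)=\min(\lambda s,2\kappa)/10,&\mu_B(s)=\beta s,&X_B^0=e^{-30\beta}.
\end{array}
\]
The first requires a slow release, while the second requires a burst that makes the biomass grow in $B$. Write $s_A$, $s_B$ for the components of $S_2$, and $\Lambda(t)=\int_0^ts_A$ for the mass that has entered $B$. One has $s_B+X_B=\Lambda+X_B^0$.

Let us prove i. In landfill I, release the waste at the rate $\kappa$ on $[0,T]$. Then $\tot{S_1(T)}=1/2$ and $s_A\le\kappa/\beta$, so $R(T)\le101\kappa/\beta\le\ul S_2$ for large $\beta$.

In landfill II, take $u=\one_{[0,\ln2]}$. Then $s_A(t)\le e^{-t}$ for $t\ge\ln2$. The consumption rate in $A$ is at most $2.2\kappa$, so
\[
\Lambda(5)\ge\tfrac12-e^{-5}-11\kappa\ge0.43 .
\]
After time $5$, $s_A$ is non-increasing, and $\dot s_A\le-2\kappa$ as long as $s_A\ge2\kappa/\lambda$. Hence $s_A(T)\le2\kappa/\lambda=0.03\,\eps$. If $X_B(90)<0.03$, then $s_B\ge0.4$ on $[5,90]$, and \eqref{growth} gives $X_B(90)\ge e^{4\beta}$, a contradiction. Thus $\dot s_B\le1-0.03\beta s_B$ on $[90,100]$, and $s_B(T)\to0$ as $\beta\to\infty$. So $R(T)\le\ul S_2$ for large $\beta$.

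For ii, suppose that a control succeeds in both landfills at time $H$. In landfill I nothing is consumed in $B$, so $\Lambda^{\rm I}(H)\le1.1\,\eps$. Let $g(t)$ be the consumption rate in $A$ in landfill I. It satisfies $0\le g\le2\kappa$ and $\int_0^H g\le1$. Define $\zeta$ by $\dot\zeta=g-(1+\lambda)\zeta$ and $\zeta(0)=0$. Then $0\le\lambda\zeta\le2\kappa$ and $\int_0^H\zeta\le1/\lambda=3\eps$. The function $w=s_A^{\rm I}+\zeta$ satisfies
\[
\dot w=v-w-\lambda\zeta\ge v-w-\min(\lambda w,2\kappa),
\]
whereas $\dot s_A^{\rm II}\le v-s_A^{\rm II}-\min(\lambda s_A^{\rm II},2\kappa)$. Hence $s_A^{\rm II}\le w$, and $\Lambda^{\rm II}(H)\le4.1\,\eps$.

From now on we work in landfill II. Since $s_B\le\Lambda$, one has $\int_0^Hs_B\le4.1\,\eps H\le28$, so $X_B(H)\le e^{-2\beta}$. At least half of the waste has been released at time $H$, and the mass consumed in $A$ is at most $1.1\lambda\Lambda(H)$. Therefore
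\[
\tfrac12\le(1+1.1\lambda)\big(s_A(H)+\Lambda(H)\big)\le1.2\lambda\big(s_A(H)+\Lambda(H)\big).
\]
We deduce $R(H)\ge s_A(H)+\Lambda(H)-X_B(H)\ge1.25\,\eps-e^{-2\beta}$. For large $\beta$ this exceeds $1.1\,\eps=\ul S_2+\eps m$, a contradiction.
\end{proof}

\section{Conclusion}

We have examined the effect of spatial inhomogeneity on the minimal time problem of \cite{RBSDT}. Within the model \eqref{model}, the consequences for the operation of a landfill are the following.
\begin{itemize}
\item If the bacterial growth rate is proportional to the substrate concentration, the spatial structure affects only the time at which the pump should be stopped.
\item For any other positive $C^2$ growth rate, the optimal sequence of pulses can be arbitrary, already for diffusion in dimension two or three. No rule with a bounded number of switchings is optimal for all initial conditions.
\item With a bounded growth rate, pumping at the maximal flow can saturate the bacteria near the waste and send the substrate where nothing degrades it. Inhomogeneity then acts like an inhibition, and the resulting loss of time is unbounded.
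\item With Monod kinetics, first-order solubilization and little solubilized substrate at the start, dissolving the waste at a steady rate has a guaranteed performance that requires no map of the landfill. The flow increases as the waste is depleted, possibly saturates, and is stopped at the threshold. This resembles the singular and saturated arcs found in \cite{RBSDT} for inhibited growth.
\end{itemize}

Theorem \ref{thm-main} does not cover inhibited kinetics, mortality or transport of the biomass, or a transport driven by the pump itself. Theorem \ref{thm-sharp} does not apply to feedbacks that measure the solubilized substrate or the biogas. Whether such measurements can reduce the factor $1/\eps$, or give a similar guarantee for Haldane kinetics, remains open.

\end{document}
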